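# Hardness of Selecting Observation Points for Jointly Detectable Link Failures under the Agreement Protocol

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A set of observing agents is called complete if every nonempty set of link failures changes the response of one of its members for some initial state. This work asks how small a complete set can be found efficiently in a strongly connected digraph under the agreement protocol with unit weights. For some constant $\alpha>0$, it is proved NP-hard to distinguish $n$-agent networks in which any single agent forms a complete set from those in which no $\alpha n$ agents do. Unless P = NP, no polynomial-time procedure therefore improves the worst-case approximation ratio of observing every agent by more than a constant factor. Unless NP = coNP, the same limit applies to every sufficient condition that can be checked in polynomial time. The digraphs in this construction are dense. For degrees bounded by a sufficiently large constant, the ratio $O(n\log\log n/\log n)$ is achieved, while $o(n/\log n)$ is ruled out under the exponential time hypothesis.

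# I. INTRODUCTION

Agents that run an agreement protocol may continue to converge after some of their communication links have failed. A supervisor with access to a few agents must then infer the failure from their responses. Since many links can fail together, it is natural to seek a small set of observation points from which every combination of failures is detectable.

This problem was posed by Rahimian, Ajorlou and Aghdam [1]. They showed that a set of links is detectable from an agent if one of the links lies on a shortest path to that agent, and they proposed covering the links greedily by shortest paths subgraphs. For single link failures, Rahimian and Preciado [2] gave a placement algorithm with a logarithmic approximation ratio. Zhang et al. [3] obtained logarithmic ratios for generic weights and an explicit list of candidate failures. Conditions for discerning a given topology change are developed in [3, 4, 5, 6]. Among related selection problems, minimal controllability is hard to approximate within a logarithmic factor [7]. The selection of edges that identify a path is hard to approximate within a nearly linear factor, because feasibility is already hard to test [8]. For the problem of [1], with fixed weights and arbitrary sets of failures, no nontrivial approximation bound appears to have been published.

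This paper determines the worst-case limit of such selection procedures on strongly connected digraphs with unit weights. Unless P = NP, a polynomial-time procedure that always returns a complete set must return $\Omega(n)$ agents on some networks where any one agent would suffice. The lower bound is of the largest possible order. It persists when at most $n^{\epsilon}$ links may fail, for any fixed $\epsilon>0$, and only failures that preserve strong connectivity are considered. Its main ingredient is a digraph in which each agent observes only four linear combinations of the initial states, and in which the undetectable failures encode the solutions of an NP-hard problem. For a sufficiently large constant degree bound, the best ratio is determined up to a factor $O(\log\log n)$ under the exponential time hypothesis.

Section II fixes the notation and relates undetectable failures to circulations. Section III shows that circulations are hard to find even when they survive the removal of any small fraction of the vertices. Section IV proves the main theorem, Section V treats bounded degrees, and Section VI concludes the paper.

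# II. PRELIMINARIES AND NOTATION

Sets are written in calligraphic letters and vectors in boldface. All vectors other than the state $\mathbf x$ and the unknown $\boldsymbol\xi$ of Section III are row vectors, and $\mathbf e_v$ is the unit vector of the vertex $v$.

## 2.1. Hidden Link Sets

A digraph $\mathcal G=(\mathcal V,\mathcal E)$ has $n\ge2$ vertices and no loops or parallel edges. If $(u,v)\in\mathcal E$, then $v$ is said to *read* $u$. The length of a shortest path from $u$ to $v$ is $\mathrm d(u,v)$. For $\mathcal F\subseteq\mathcal E$, the in-degree Laplacian $L_{\mathcal F}$ of $(\mathcal V,\mathcal F)$ is given by

$$(\mathbf yL_{\mathcal F})_u=y_u\,|\{v:(v,u)\in\mathcal F\}|-\sum_{(u,v)\in\mathcal F}y_v. \tag{1}$$

With $L=L_{\mathcal E}$, the agreement protocol is $\dot{\mathbf x}=-L\mathbf x$. The failure of $\mathcal F$ replaces $L$ by $L-L_{\mathcal F}$. All networks below are strongly connected, so that $\mathbf e_oe^{-Lt}$ converges for every agent $o$ to the same positive vector $\boldsymbol\pi$, which spans the left kernel of $L$.

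**Definition 1** *A nonempty set $\mathcal F\subseteq\mathcal E$ is* hidden *from an agent $o$ if it is not jointly detectable from $o$ in the sense of [1], that is, if $\mathbf e_oe^{-Lt}=\mathbf e_oe^{-(L-L_{\mathcal F})t}$ for all $t\ge0$. A set $\mathcal O\subseteq\mathcal V$ is* complete *if no link set is hidden from all of its members. The least size of a complete set is $\omega(\mathcal G)$. The digraph is* transparent *if every singleton is complete. A selection procedure is* sound *if it always returns a complete set.*

Let $\mathcal R_o=\operatorname{span}\{\mathbf e_oL^k:k\ge0\}$. The following test is known [3, Theorem 1], [6, Theorem 1]. It runs in polynomial time, since the powers $k<n$ suffice.

**Lemma 1** *A nonempty set $\mathcal F$ is hidden from $o$ if and only if $\mathbf yL_{\mathcal F}=\mathbf 0$ for all $\mathbf y\in\mathcal R_o$.*

**Proof:** The set is hidden exactly when $\mathbf e_oL^k=\mathbf e_o(L-L_{\mathcal F})^k$ for all $k$. By induction on $k$, this is equivalent to $\mathbf e_oL^kL_{\mathcal F}=\mathbf 0$ for all $k$. ∎

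**Definition 2** *Let $w$ assign positive weights to the vertices. A nonempty edge set $\mathcal F$ is a* $w$-circulation *if flow is conserved at every vertex when each edge of $\mathcal F$ carries the weight of its head. It* avoids *a vertex set $\mathcal S$ if none of its edges has an endpoint in $\mathcal S$.*

By (1), conservation means that $L_{\mathcal F}$ annihilates the row vector of weights. A *component* of $\mathcal F$ is a weakly connected component of the digraph formed by its edges and their endpoints. The next lemma collects the elementary consequences of Lemma 1 that are needed later.

**Lemma 2** *Let $\mathcal G$ be strongly connected. Then $\boldsymbol\pi\in\mathcal R_o$ for every agent $o$. If $\mathcal F$ is hidden from $o$, the following hold.*

*(a) $\mathcal F$ is a $\boldsymbol\pi$-circulation, and each of its edges lies on a directed cycle of $\mathcal F$.*

*(b) On each component, every $\mathbf y\in\mathcal R_o$ is a multiple of $\boldsymbol\pi$. The edge set of each component is hidden from $o$.*

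*(c) All vertices of a component have the same distance to $o$. In particular, $\mathcal F$ contains no edge that is the only edge of $\mathcal G$ leaving its tail.*

**Proof:** The subspace $\mathcal R_o$ contains $\mathbf e_oe^{-Lt}$ for all $t$, and hence its limit $\boldsymbol\pi$. Thus $\boldsymbol\pi L_{\mathcal F}=\mathbf 0$. Given $(u,v)\in\mathcal F$, no flow leaves the set of vertices reachable from $v$ in $\mathcal F$. No flow can then enter this set, so it contains $u$. This proves (a).

The matrix $L_{\mathcal F}$ is block diagonal over the components. Each component is strongly connected by (a), so its block has a one-dimensional left kernel. This proves (b).

The distance $\mathrm d(u,o)$ is the least $k$ with $(\mathbf e_oL^k)_u\ne0$, so (b) gives the first claim in (c). If $(u,v)$ is the only edge leaving $u$, then either $u=o$ or $\mathrm d(u,o)=\mathrm d(v,o)+1$. In both cases the two distances differ. ∎

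The next example shows that the shortest paths criterion of [1] can be very conservative.

**Example 1** *Let $\mathcal V=\{1,\dots,n\}$, with the edge $(n,1)$ and all edges $(i,j)$ for $i<j$. Every cycle contains $(n,1)$, the only edge leaving $n$, so the digraph is transparent by Lemma 2. However, for $1<i<j<n$, the inequality $\mathrm d(i,o)>\mathrm d(j,o)$ holds only when $o=j$. Covering the links by shortest paths subgraphs of this digraph therefore takes at least $n-3$ agents.*

## 2.2. Tools from Complexity Theory

A formula in conjunctive normal form is called *sparse* if each clause has at most three literals and each variable occurs in at most five clauses. The lower bounds use three published facts.

**Fact 1** (PCP theorem, in the form of [9, Proposition 2.1.2]) *There are a constant $\gamma\in(0,1)$ and a polynomial-time map from 3-CNF formulas to sparse formulas with the following properties. Satisfiable formulas have satisfiable images. In the image of an unsatisfiable formula, no assignment satisfies more than a fraction $1-\gamma$ of the clauses.*

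**Fact 2** (Margulis, Gabber and Galil; see [10, Theorem 8.2]) *For every perfect square $m$, there is an explicit $8$-regular multigraph on $m$ vertices whose adjacency eigenvalues, other than the largest, have modulus at most $5\sqrt2$.*

**Fact 3** ([11]) *The exponential time hypothesis (ETH) implies that, for some $\delta_0>0$, no deterministic algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{\delta_0m})$.*

Two cases are said to be *NP-hard to distinguish* if a polynomial-time map sends unsatisfiable 3-CNF formulas to the first case and satisfiable ones to the second. All procedures are deterministic.

# III. CIRCULATIONS THAT ARE HARD TO FIND

A digraph $\mathcal H$ with positive integer vertex weights $w$ is called *$\Delta$-admissible* if all in-degrees, out-degrees and weights are at most $\Delta$, and if for every vertex $j$ the number

$$\rho(j)=\frac1{w(j)}\sum_{i:\,(j,i)\text{ an edge of }\mathcal H}w(i)$$

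is an integer not exceeding $\Delta$. The next lemma expresses zero-one equations through circulations, in the spirit of Sahni's reductions for integral flows [12].

**Lemma 3** *Let $B$ be an integer matrix whose absolute row and column sums lie between $1$ and $\Delta$. In polynomial time one can construct a $\Delta$-admissible pair $(\mathcal H,w)$ and a partition of its edges into sets $\mathcal F_j$, one for each column. The $w$-circulations are exactly the sets $\bigcup_{j:\xi_j=1}\mathcal F_j$, where $\boldsymbol\xi$ is a nonzero zero-one solution of $B\boldsymbol\xi=\mathbf 0$. There are two vertices per row and at most $2\Delta+2$ per column, and each vertex meets at most $\Delta$ of the sets $\mathcal F_j$.*

**Proof:** Let $k_j=\sum_i|B_{ij}|$. Create vertices $r_i^+,r_i^-$ for each row, and vertices $g_j,h_j$ for each column. The set $\mathcal F_j$ consists of the edge $(g_j,h_j)$ and the following two-edge paths, each with a new middle vertex.

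- If $B_{ij}>0$, there are $B_{ij}$ paths from $r_i^-$ to $g_j$ and $B_{ij}$ paths from $h_j$ to $r_i^+$.
- If $B_{ij}<0$, there are $|B_{ij}|$ paths from $r_i^+$ to $g_j$ and $|B_{ij}|$ paths from $h_j$ to $r_i^-$.

Give $h_j$ weight $k_j$ and every other vertex weight $1$. Then $\rho(g_j)=k_j$ and $\rho(h_j)=1$, while $\rho$ equals the out-degree elsewhere. Hence the pair is admissible.

Conservation at the middle vertices means that each path is used entirely or not at all, and a used path carries one unit. Let $\xi_j$ indicate the use of $(g_j,h_j)$, which carries $k_j$ units. Exactly $k_j$ paths enter $g_j$ and exactly $k_j$ paths leave $h_j$. Conservation at these two vertices therefore means that all of $\mathcal F_j$ is used if $\xi_j=1$, and none of it if $\xi_j=0$. The net inflow at $r_i^\pm$ is then $\pm(B\boldsymbol\xi)_i$. ∎

The following proposition combines Lemma 3 with two standard ideas: the consistency constraints of Feige et al. [13], and the pruning of an expander after faults, as in [14].

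**Proposition 1** *There are constants $\Delta$ and $\beta>0$ and two polynomial-time constructions, each taking a 3-CNF formula $\Phi$ to a $\Delta$-admissible pair $(\mathcal H,w)$ with $N$ vertices. In both, there is no $w$-circulation if $\Phi$ is unsatisfiable. Furthermore:*

*(a) In the first construction, if $\Phi$ is satisfiable, then every set of at most $\beta N$ vertices is avoided by some $w$-circulation.*

*(b) In the second construction, a $w$-circulation exists if $\Phi$ is satisfiable, and $N$ is at most a constant times the number of clauses of $\Phi$.*

**Proof:** For (a), apply Fact 1. By taking variable-disjoint copies of the resulting formula, assume that its number $m$ of clauses is a perfect square. A fixed power of the adjacency matrix in Fact 2 is a symmetric nonnegative integer matrix $X$, indexed by the clauses, with constant row sum $D$ and all other eigenvalues of modulus at most $\gamma D/4$. Splitting an indicator vector into its constant and orthogonal parts gives

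$$X(\mathcal U):=\sum_{c,c'\in\mathcal U}X_{cc'}\le D|\mathcal U|\left(\frac{|\mathcal U|}m+\frac\gamma4\right) \tag{2}$$

for every set $\mathcal U$ of clauses. Put $\theta=\lceil(1-\gamma/2)D\rceil$.

Introduce a zero-one unknown $z_c$ for each clause $c$, and an unknown $z_{c\sigma}$ for each assignment $\sigma$ of its variables that satisfies it. With further zero-one slack unknowns $s$, impose

$$z_c=\sum_\sigma z_{c\sigma}, \tag{3a}$$

$$z_{c\sigma}+z_{c'\sigma'}=s_{c\sigma c'\sigma'}\quad\text{if } c\ne c' \text{ and } \sigma,\sigma' \text{ disagree on a variable}, \tag{3b}$$

$$\sum_{c'}X_{cc'}z_{c'}=\theta z_c+\sum_{k=1}^Ds_{ck}. \tag{3c}$$

This homogeneous system has $O(m)$ equations and unknowns, and its absolute row and column sums are bounded by a constant $\Delta$. Lemma 3 turns it into a pair $(\mathcal H,w)$ with $N\le Cm$, for a constant $C$.

Suppose that a nonzero solution exists, and let $\mathcal U=\{c:z_c=1\}$. This set is nonempty, since otherwise (3) forces every unknown to vanish. By (3a) and (3b), a single assignment satisfies all clauses in $\mathcal U$. By (3c), $X(\mathcal U)\ge\theta|\mathcal U|$, so (2) gives $|\mathcal U|\ge(1-3\gamma/4)m$. Fact 1 now shows that $\Phi$ is satisfiable.

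Conversely, let $\Phi$ be satisfiable and let $\mathcal S$ be a set of at most $\beta N$ vertices. To avoid $\mathcal S$, it suffices that a certain set of at most $\Delta\beta Cm$ unknowns vanish. Any given unknown is forced to vanish by setting $z_c=0$ for at most $D+1$ clauses. For $s_{ck}$ these are $c$ and the clauses $c'$ with $X_{cc'}>0$. For the other unknowns they are the clauses in the index. Choose $\beta=\gamma/(10(D+1)\Delta C)$. It then suffices to find a nonzero solution with $z_c=0$ on a prescribed set $\mathcal T$ of at most $\gamma m/10$ clauses.

Start with $\mathcal U=\mathcal T$. While some $c\notin\mathcal U$ has $\sum_{c'\in\mathcal U}X_{cc'}>\gamma D/2$, add it to $\mathcal U$. Nothing is added if $\mathcal T$ is empty. Otherwise, each addition raises $X(\mathcal U)$ by more than $\gamma D$. If $|\mathcal U|$ reached $2|\mathcal T|$, then $X(\mathcal U)>\gamma D|\mathcal U|/2$ at that moment, whereas (2) gives $X(\mathcal U)\le(9/20)\gamma D|\mathcal U|$. The process therefore stops with $|\mathcal U|<m$.

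Set $z_c=1$ exactly for $c\notin\mathcal U$. For these clauses, set $z_{c\sigma}=1$ for the restriction $\sigma$ of one fixed satisfying assignment, and set all other $z_{c\sigma}$ to zero. Then (3a) holds, and the left side of (3b) is at most one. The left side of (3c) is an integer in $[0,D]$, and is at least $\theta$ when $z_c=1$. The slack unknowns can thus be chosen to complete the solution.

For (b), first make $\Phi$ sparse by giving each occurrence of a variable its own copy and joining the copies in a cycle of implications. This increases the number of clauses by a constant factor. Number the clauses, and replace (3c) by the equations $z_c=z_{c+1}$. A nonzero solution then has all $z_c=1$, and one exists exactly when $\Phi$ is satisfiable. Lemma 3 completes the proof. ∎

# IV. A LINEAR LOWER BOUND

## 4.1. Networks in Which Every Agent Has a Limited View

An agent inside $\mathcal H$ could use long walks to detect failures far away. The next construction cancels the effect of these walks with only $O(N)$ extra vertices.

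**Lemma 4** *Let $(\mathcal H,w)$ be $\Delta$-admissible with $N$ vertices. In polynomial time one can construct a digraph $\mathcal G$ with $n\le(2\Delta^2+5)N$ vertices that contains $\mathcal H$ and has the following properties.*

*(a) $\mathcal G$ is strongly connected, even after all edges of $\mathcal H$ are removed.*

*(b) Every link set that is hidden from some agent is a $w$-circulation of $\mathcal H$.*

*(c) For every agent $o$ there is a set $\mathcal S_o$ of at most $\Delta+1$ vertices of $\mathcal H$ such that every $w$-circulation of $\mathcal H$ avoiding $\mathcal S_o$ is hidden from $o$.*

**Proof:** Write the vertices of $\mathcal H$ as $\nu_1,\dots,\nu_N$. For $i\le N$, let $\mathcal I_i$ be the set of indices $j$ such that $\nu_i$ reads $\nu_j$ in $\mathcal H$. Each $j$ lies in at most $\Delta$ of these sets. Append singleton sets $\mathcal I_{N+1},\dots,\mathcal I_M$ so that each $j\le N$ lies in exactly $\Delta w(\nu_j)$ of the sets $\mathcal I_1,\dots,\mathcal I_M$. Then $M\le(1+\Delta^2)N$, and $i\notin\mathcal I_i$ for all $i$.

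Add vertices $a$, $b$ and $p_i,q_i$ for $i\le M$, so that $n=N+2M+2$. The $i$-th *cell* consists of $p_i$, $q_i$ and, if $i\le N$, also $\nu_i$. Define

$$\mathcal T_i=\{\nu_j:j\in\mathcal I_i\}\cup\{p_j:j\notin\mathcal I_i,\ j\le i\}\cup\{q_j:j\notin\mathcal I_i,\ j>i\}.$$

This set contains exactly one vertex of each cell. The edges are as follows.

- Every vertex of the $i$-th cell reads $a$ and all of $\mathcal T_i$.
- The vertex $a$ reads $b$ and all the $p_j$.
- The vertex $b$ reads $a$ and all the $q_j$.

These rules put a loop at each $p_i$. Let $A$ be the adjacency matrix including the loops, so that $\mathbf e_vA$ is the indicator vector of the set read by $v$. Let $\mathcal G$ be the digraph without the loops. Every row of $A$ sums to $M+1$, and loops cancel in a Laplacian, so $L=(M+1)I-A$. The vertices $\nu_j$ induce $\mathcal H$.

Every other vertex reads $a$. Moreover, $a$ reads $b$ and the $p_j$, the vertex $b$ reads the $q_j$, and each $\nu_j$ is read by some $p_i$. This proves (a).

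Let $\mathbf t_i$, $\mathbf p$ and $\mathbf q$ be the indicator vectors of $\mathcal T_i$, $\{p_1,\dots,p_M\}$ and $\{q_1,\dots,q_M\}$. Put

$$\mathbf r=\sum_{i=1}^M(\mathbf t_i+\mathbf e_a),\qquad \boldsymbol\psi=\mathbf r+\mathbf p+\mathbf e_b,\qquad \boldsymbol\phi=\mathbf q+\mathbf e_a-\mathbf p-\mathbf e_b .$$

On the vertices of $\mathcal H$, one has $\boldsymbol\psi=\Delta w$ and $\boldsymbol\phi=0$. The vertices of a cell have equal rows in $A$, and therefore

$$\mathbf t_iA=\mathbf pA=\mathbf qA=\mathbf r,\qquad \mathbf e_aA=\mathbf p+\mathbf e_b,\qquad \mathbf e_bA=\mathbf q+\mathbf e_a .$$

It follows that $\mathbf rA=M\boldsymbol\psi$ and

$$\mathbf e_oA^2=\boldsymbol\psi\ \ (o\ne a),\qquad \mathbf e_aA^2=\boldsymbol\psi+\boldsymbol\phi,\qquad \boldsymbol\psi A=(M+1)\boldsymbol\psi+\boldsymbol\phi,\qquad \boldsymbol\phi A=-\boldsymbol\phi .$$

Thus $\mathbf e_oA^2$ and $\mathbf e_oA^3$ span the invariant subspace $\operatorname{span}\{\boldsymbol\psi,\boldsymbol\phi\}$, and for every agent $o$,

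$$\mathcal R_o=\operatorname{span}\{\mathbf e_o,\ \mathbf e_oA,\ \boldsymbol\psi,\ \boldsymbol\phi\}. \tag{4}$$

Let $\mathcal F$ be hidden from $o$. By (4) and Lemma 2(b), the sign of $\boldsymbol\phi$ is constant on each component of $\mathcal F$. The set where $\boldsymbol\phi>0$ is $\{a,q_1,\dots,q_M\}$. It contains no cycle, because $a$ reads none of its members and $q_i$ reads $q_j$ only if $j>i$. The set where $\boldsymbol\phi<0$ is $\{b,p_1,\dots,p_M\}$. It contains no cycle either, because $b$ reads none of its members and, in $\mathcal G$, $p_i$ reads $p_j$ only if $j<i$. By Lemma 2(a), $\mathcal F$ lies in $\mathcal H$. The identity $\boldsymbol\psi L_{\mathcal F}=\mathbf 0$ then says that $\mathcal F$ is a $w$-circulation, which proves (b).

For (c), let $\mathcal S_o$ consist of the vertices of $\mathcal H$ that equal $o$ or are read by $o$. There are at most $\Delta+1$ of them. If $\mathcal F$ is a $w$-circulation avoiding $\mathcal S_o$, then $\boldsymbol\psi L_{\mathcal F}=\mathbf 0$, and the other three vectors in (4) vanish at all endpoints of $\mathcal F$. By (1) and Lemma 1, $\mathcal F$ is hidden from $o$. ∎

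## 4.2. The Main Theorem

Each observation point removes only a bounded number of vertices from consideration, while the circulations of Proposition 1 survive a linear number of removals. This gives the main result.

**Theorem 1** *There is a constant $\alpha>0$ such that, for every fixed $\epsilon>0$, the following two cases are NP-hard to distinguish for strongly connected digraphs with $n$ vertices.*

*(A) The digraph is transparent: every agent detects every nonempty set of link failures.*

*(B) For every set of at most $\alpha n$ agents, there is a set of at most $n^\epsilon$ links that is hidden from all of them and whose failure leaves the digraph strongly connected.*

**Proof:** Take $\Delta$, $\beta$ and $(\mathcal H,w)$ from Proposition 1(a), and fix a positive rational number

$$\alpha\le\frac{\beta}{(\Delta+1)(2\Delta^2+5)}.$$

Apply Lemma 4 to the disjoint union of $K=\lceil1/\alpha\rceil(\Delta N)^{\lceil1/\epsilon\rceil}$ copies of $(\mathcal H,w)$. This takes polynomial time and gives $K\le n\le(2\Delta^2+5)KN$. In particular, $\alpha n\ge1$.

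If $\Phi$ is unsatisfiable, no copy has a circulation, so neither does the union. Case (A) follows from Lemma 4(b).

Let $\Phi$ be satisfiable and $|\mathcal O|\le\alpha n$. The union of the sets $\mathcal S_o$, $o\in\mathcal O$, has at most $(\Delta+1)\alpha n\le\beta KN$ vertices. Some copy contains at most $\beta N$ of them, and so has a circulation avoiding them. This circulation has at most $\Delta N\le n^\epsilon$ edges. Parts (a) and (c) of Lemma 4 give case (B). ∎

The theorem also limits the search for better graphical conditions. Define a *criterion* as a polynomial-time test that receives $\mathcal G$, $\mathcal O$ and possibly a certificate of polynomial length, and accepts only if $\mathcal O$ is complete. Covering by shortest paths subgraphs is one example.

**Corollary 1** *The following hold for strongly connected digraphs.*

*(a) Deciding whether a given agent detects every nonempty set of link failures is coNP-complete.*

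*(b) Unless P = NP, every sound polynomial-time procedure returns more than $\alpha n$ agents on infinitely many transparent digraphs.*

*(c) Unless NP = coNP, for every criterion there are infinitely many transparent digraphs on which it accepts no set of at most $\alpha n$ agents.*

**Proof:** In (a), a hidden set certifies a negative answer by Lemma 1, and hardness follows from Theorem 1. In case (B) of that theorem no set of at most $\alpha n$ agents is complete. If (b) failed, comparing the size of the output with $\alpha n$ would therefore decide satisfiability. If (c) failed, an accepted set of at most $\alpha n$ agents, together with its certificate, would certify unsatisfiability. In both arguments, finitely many exceptional digraphs can be handled by a table. ∎

**Remark 1** *The constant $\alpha$ obtained here is very small. Unless P = NP, it cannot exceed $1/2$. To see this, take a spanning tree directed toward a root, and let $\mathcal D$ be the smaller of two sets: the even levels, or the odd levels together with the root. Then $|\mathcal D|\le\lceil n/2\rceil$, and every vertex lies in $\mathcal D$ or is read by a member of $\mathcal D$. By Lemma 2(c), any component of a set hidden from all of $\mathcal D$ is at distance one from some $o\in\mathcal D$. Hence $\mathbf e_oL=-1$ on it, and Lemma 2(b) shows that every vector in $\sum_{o'\in\mathcal D}\mathcal R_{o'}$ is constant on it. Conversely, a cycle on which all these vectors are constant is hidden from all of $\mathcal D$. Completeness of $\mathcal D$ can thus be tested in polynomial time by searching for such a cycle. For $\alpha>1/2$ and large $n$, this test separates (A) from (B).*

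**Remark 2** *Some growth in the number of failed links is necessary. If at most a fixed number $k$ may fail, one can list all failures and apply Lemma 1. Greedy covering [15] then gives a ratio $O(k\log n)$, as in [2, 3].*

# V. DIGRAPHS OF BOUNDED DEGREE

The digraphs of Lemma 4 have in-degrees of order $n$. This section shows that bounding the degrees lowers the best ratio, but only slightly.

## 5.1. Lower Bounds

The next lemma joins copies of $\mathcal H$ in a ring so that each copy can be inspected only from nearby.

**Lemma 5** *Let $(\mathcal H,w)$ be $\Delta$-admissible with $N$ vertices, and let $K\ge2$. In time polynomial in $KN$ one can construct a strongly connected digraph $\mathcal G$ with in-degrees and out-degrees at most $2\Delta+1$ and with $K\le n\le C_\Delta KN$ vertices, where $C_\Delta$ depends only on $\Delta$. If $\mathcal H$ has no $w$-circulation, then $\mathcal G$ is transparent. Otherwise $\omega(\mathcal G)\ge K$.*

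**Proof:** The digraph has $K$ identical blocks. Each consists of a *tree*, a *core* that is a copy of $\mathcal H$, and a *line*.

The tree is a complete binary tree of the least positive depth that provides at least $\sum_jw(j)$ leaves. Each inner vertex reads its two children, and each leaf reads exactly one vertex. For each core vertex $j$, exactly $w(j)$ leaves read $j$. Each remaining leaf reads a new line vertex. Each core vertex $j$ reads its in-neighbors in $\mathcal H$ and enough new line vertices to bring its in-degree to $\Delta+1+\rho(j)$. It thus reads at least one line vertex.

Order the line vertices of the block, and let each read the next. The last one reads the root of the next block, with the blocks arranged cyclically. The size and degree bounds are immediate. Every vertex of a block has a path to its root and is reached from the root of the next block, so $\mathcal G$ is strongly connected.

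A cycle that is not contained in a core uses an edge from a root to the preceding line, and this is the only edge leaving that root. By Lemma 2, every hidden set therefore lies in the union of the cores.

Fix a block. Let $\mathcal W$ be the space of row vectors that are constant on each level of its tree and are a multiple of $w$ on its core. This space is invariant under $\mathbf y\mapsto\mathbf yL$. Indeed, tree vertices on the same level have the same in-degree, and each one other than the root is read only by its parent. If $\mathbf y$ equals $\lambda w$ on the core and $\mu$ on the leaves, then at a core vertex $j$,

$$(\mathbf yL)_j=(\Delta+1+\rho(j))\lambda w(j)-\rho(j)\lambda w(j)-\mu w(j)=\big((\Delta+1)\lambda-\mu\big)w(j).$$

For every agent $o$ outside the block, $\mathbf e_o\in\mathcal W$, and hence $\mathcal R_o\subseteq\mathcal W$.

Since $K\ge2$, it follows that $\boldsymbol\pi$ is proportional to $w$ on every core. By Lemma 2(a), every hidden set contains a $w$-circulation of some core. This proves the first claim. It also follows, by Lemma 1, that a $w$-circulation in a core is hidden from all agents outside its block. If one exists, a complete set must meet all $K$ blocks. ∎

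**Theorem 2** *There is a constant $\Delta_0$ such that the following hold for strongly connected digraphs with in-degrees and out-degrees at most $\Delta_0$.*

*(a) For every fixed $\epsilon>0$, it is NP-hard to distinguish transparent digraphs from those with $\omega(\mathcal G)\ge n^{1-\epsilon}$.*

*(b) Under ETH, no sound polynomial-time procedure returns $o(n/\log n)$ agents on all transparent digraphs.*

**Proof:** Apply Lemma 5 to the pair in Proposition 1(b), and put $\Delta_0=2\Delta+1$. For (a), take $K=\lceil C_\Delta N\rceil^{\lceil1/\epsilon\rceil}$. Then $n\le K^{1+\epsilon}$, so $K\ge n^{1-\epsilon}$.

For (b), suppose that such a procedure exists. Let $\Phi$ have $m$ clauses, fix a rational $\delta>0$, and take $K=2^{\lceil\delta m\rceil}$. Then $K\le n\le C'mK$ for an absolute constant $C'$, and so $n/\log_2n\le C'K/\delta$. For large $m$, the procedure returns fewer than $K$ agents if $\Phi$ is unsatisfiable. If $\Phi$ is satisfiable, soundness forces at least $K$ agents. Satisfiability is thus decided in time $O(2^{c\delta m})$, with $c$ independent of $\delta$. Choosing $\delta<\delta_0/c$ contradicts Fact 3. ∎

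## 5.2. A Nearly Matching Procedure

By Lemma 2(c), each component of a hidden set lies within a single region of vertices nearest to one observation point. If these regions are small, they can be searched exhaustively. For nonempty $\mathcal A\subseteq\mathcal V$, define

$$\mathrm d(v,\mathcal A)=\min_{a\in\mathcal A}\mathrm d(v,a),\qquad \mathcal C_{\mathcal A}(u)=\{v:\mathrm d(v,u)<\mathrm d(v,\mathcal A)\}.$$

The sets $\mathcal C_{\mathcal A}(u)$ are the clusters of Thorup and Zwick [16]. The next lemma is a variant of their selection of centers, with $\log k$ in place of their factor $\log n$.

**Lemma 6** *Given a strongly connected digraph and an integer $k$ with $1\le k\le n$, one can find in polynomial time a nonempty set $\mathcal A$ with $|\mathcal A|\le2(n/k)(1+\ln k)+1$ such that $|\mathcal C_{\mathcal A}(u)|\le k$ for all $u$.*

**Proof:** For each $v$, let $\mathcal N_v$ consist of $k$ vertices $u$ with the smallest values of $\mathrm d(v,u)$. In any subfamily of these sets, some vertex belongs to at least a fraction $k/n$ of the members. After $\lceil(n/k)\ln k\rceil$ greedy choices, at most $n/k$ of the sets contain no chosen vertex. Choosing one vertex from each of them gives a set $\mathcal A$ that meets every $\mathcal N_v$ and has size at most $(n/k)(1+\ln k)+1$. Each $v$ now belongs to fewer than $k$ clusters.

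Let $\mathcal B=\{u:|\mathcal C_{\mathcal A}(u)|>k\}$, and let $b_v$ be the number of $u\in\mathcal B$ with $v\in\mathcal C_{\mathcal A}(u)$. Consider

$$\Psi=\sum_vh(b_v),\qquad h(b)=\sum_{i=1}^b\frac1i .$$

Initially $\Psi\le n(1+\ln k)$, and no $b_v$ increases when $\mathcal A$ grows. Order the $b_v$ vertices counted at $v$ by their distance from $v$. Adding the $j$-th of them to $\mathcal A$ reduces $b_v$ to at most $j-1$. Also,

$$\sum_{j=1}^b\big(h(b)-h(j-1)\big)=b .$$

If $\mathcal B\ne\varnothing$, the decreases in $\Psi$ caused by adding a single $u\in\mathcal B$ therefore sum, over all choices of $u$, to at least

$$\sum_vb_v=\sum_{u\in\mathcal B}|\mathcal C_{\mathcal A}(u)|>k|\mathcal B| .$$

Some choice decreases $\Psi$ by more than $k$. Add it to $\mathcal A$ and repeat. After at most $(n/k)(1+\ln k)$ additions, $\mathcal B$ is empty. ∎

**Procedure 1** Select a Complete Set

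**Input:** a strongly connected digraph $\mathcal G$

1. Compute $\mathcal A$ from Lemma 6 with $k=\lceil\log_2n\rceil$, and set $\mathcal O\Leftarrow\mathcal A$.
2. For each $a\in\mathcal A$, list all nonempty sets of edges with both endpoints in $\mathcal V_a=\{v:\mathrm d(v,a)=\mathrm d(v,\mathcal A)\}$.
3. While some listed set is hidden from all of $\mathcal O$, add to $\mathcal O$ an agent that detects the largest number of such sets.

**Output:** $\mathcal O$

**Theorem 3** *Fix $\Delta$. On strongly connected digraphs with in-degrees at most $\Delta$, Procedure 1 is sound, runs in polynomial time, and returns*

$$O\!\left(\frac{n\log\log n}{\log n}+\omega(\mathcal G)\log n\right)$$

*agents, where the implied constant depends on $\Delta$. Its approximation ratio is therefore $O(n\log\log n/\log n)$.*

**Proof:** Let $v\in\mathcal V_a\setminus\{a\}$, and let $u$ precede $a$ on a shortest path from $v$. Then $a$ reads $u$, and $v\in\mathcal C_{\mathcal A}(u)$. Hence $|\mathcal V_a|\le1+\Delta k$, and $\mathcal V_a$ spans at most $\Delta(1+\Delta k)$ edges. The list has $n^{O(\Delta^2)}$ members, each of which is tested by Lemma 1. By Lemma 2(c), every link set is detected by each of its endpoints, so the loop terminates in polynomial time.

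Suppose that some set is hidden from all of the output $\mathcal O$. By Lemma 2(b), so is the edge set of any one of its components. By Lemma 2(c), the vertices of that component have the same distance to each member of $\mathcal A$, so they lie in one $\mathcal V_a$. Its edge set was therefore listed, which contradicts the termination of the loop.

Finally, a minimum complete set detects every listed set. The greedy covering bound [15] shows that the loop adds $O(\omega(\mathcal G)\log n)$ agents, and Lemma 6 bounds $|\mathcal A|$. ∎

# VI. CONCLUSIONS

For strongly connected digraphs with unit weights, selecting observation points that detect all joint link failures has approximation ratio $\Theta(n)$ in polynomial time, unless P = NP. Conditions sharper than those of [1] can help on particular networks, as Example 1 shows. However, unless NP = coNP, every efficiently checkable condition demands linearly many observation points on some networks where any one would do. For a sufficiently large constant degree bound, the ratio $O(n\log\log n/\log n)$ is attainable, and under ETH it cannot be improved to $o(n/\log n)$. The remaining factor $\log\log n$ and the best constant in Theorem 1 are open. The lower bounds use directed links and do not apply to undirected networks.

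# REFERENCES

1. M. A. Rahimian, A. Ajorlou and A. G. Aghdam, "Digraphs with distinguishable dynamics under the multi-agent agreement protocol," arXiv:1611.09987.
2. M. A. Rahimian and V. M. Preciado, "Detection and isolation of failures in directed networks of LTI systems," arXiv:1408.3164.
3. Y. Zhang, Y. Xia, J. Zhang and J. Shang, "Generic detectability and isolability of topology failures in networked linear systems," arXiv:2005.04687.
4. G. Parlangeli and M. E. Valcher, "On the detection and identification of edge disconnections in a multi-agent consensus network," arXiv:2101.06728.
5. G. Fattore and M. E. Valcher, "On the discernibility of topology changes in networked LTI systems," arXiv:2610.33304.
6. J. Gill and J. S. Li, "Output-equivalent linear dynamical systems and their implications for network identification," arXiv:2612.13989.
7. A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, 1(3), 2014.
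8. M. Klimm and J. Matuschke, "When to identify is to control: On the controllability of combinatorial optimization problems," arXiv:2602.16311.
9. U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 45(4), 1998.
10. S. Hoory, N. Linial and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, 43(4), 2006.
11. R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 63(4), 2001.
12. S. Sahni, "Computationally related problems," *SIAM J. Comput.*, 3(4), 1974.
13. U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, 43(2), 1996.
14. E. Upfal, "Tolerating a linear number of faults in networks of bounded degree," *Inform. Comput.*, 115(2), 1994.
15. V. Chvátal, "A greedy heuristic for the set-covering problem," *Math. Oper. Res.*, 4(3), 1979.
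16. M. Thorup and U. Zwick, "Compact routing schemes," *Proc. ACM SPAA*, 2001.
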